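# Adaptive elastic net selection for group testing with a misspecified assay and normal covariates

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Regression methods for group testing data usually treat the sensitivity and specificity of the assay as known. We ask whether wrong values can make a penalized fit report false risk factors. Suppose that a fixed number of covariates are jointly normal, that testing is done in independent groups of fixed size, and that neither pooling nor assay errors depend on the covariates given the disease statuses. Suppose also that the true risk and its complement are log-concave functions of a linear index, as in logistic regression, and that the fitted link has a smooth log-concave density. We prove that, for every such protocol and all assumed sensitivities and specificities in $(0,1)$ that treat the assay as informative, every stationary point of the expected log-likelihood has slopes proportional to the true ones. This holds although the likelihood is not concave. Under a convex penalty, every stationary point solves a noiseless penalized least squares problem. Consequently, a suitably tuned adaptive elastic net is selection consistent whenever the covariates improve the expected misspecified fit. The shape condition on the risk is unnecessary when a probit link is fitted. For the logit link it cannot be dropped: we construct an example in which a pure noise covariate is selected with probability tending to one.

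**KEY WORDS:** Adaptive elastic net; Dilution; Group testing; Log-concavity; Misspecification; Model selection.

## 1. Introduction

In group testing, specimens are assayed in pools, and members of positive pools may be retested (Dorfman, 1943). Gregory, Wang, and McMahan (2019) developed an adaptive elastic net estimator for data from any such protocol and established its oracle property when sensitivities and specificities are known. These values are often borrowed from other populations, and they may change with pool size (Haber et al., 2021). In a simulation with moderately incorrect values, Gregory et al. found that their estimator remained reliable. This raises the question studied here: how wrong can the assay model be before the wrong covariates are selected?

Later work on selection has either kept the accuracies known (Shen et al., 2025) or estimated them within a specified model (Lin et al., 2019; Joyner et al., 2020). Dilution has likewise been handled by modeling it (Warasi et al., 2017; Yang and Hong, 2026). Bias due to misclassification was studied by Neuhaus (1999) for individual responses and by Huang and Warasi (2017) for pooled ones. Yang and Hong observed in simulations of Dorfman testing that ignoring dilution harmed the intercept but hardly affected the slopes. To our knowledge, no selection guarantee is available under an incorrect assay model.

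The closest theory concerns misspecified links. With normal covariates, slopes can be estimated up to scale under a wrong link (Brillinger, 1982; Ruud, 1983), and Li and Duan (1989) proved this for general convex criteria. Mielniczuk and Teisseyre (2016) drew consequences for variable selection. Thrampoulidis et al. (2015) and Erdogdu et al. (2019) related convex fits of nonlinear models to linear least squares.

The group testing likelihood, however, is not concave, and it couples the individuals in a pool. Without concavity, symmetry still shows that a maximizer *assumed to be unique* has the correct direction. That assumption is the point at issue, because incorrect maximizers would occur in mirror-image pairs. Existing analyses of stationary points for nonconcave binary regression, such as Mei et al. (2018) and Song and Raskutti (2020), treat correctly specified models with independent responses.

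In this paper we prove proportionality at all stationary points, without concavity or uniqueness, for protocols that may include overlapping pools and retesting. The argument uses two facts. The log-likelihood is concave in each individual's fitted *probability*, and the fitted index has a log-concave density among both the infected and the uninfected. Section 4 gives the main results, Section 5 examines the assumptions, and the Appendix contains the proofs.

## 2. Group testing and the working log-likelihood

Let $N=kJ$ individuals be tested in $J$ independent and identically distributed groups of fixed size $k$. A group may be a master pool, an array, or a collection of pools of different sizes. Within a group, the covariates and true statuses $(X_i,Y_i)\in\mathbb R^p\times\{0,1\}$, $i=1,\dots,k$, are independent copies of $(X,Y)$, with $p$ fixed. The *record* $\mathcal A$ lists the pools assayed and their results, and it takes finitely many values.

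The analyst assigns a working probability $K(A\mid y)$ to the record $A$ when the statuses are $y\in\{0,1\}^k$. For a record with results $z_1,z_2,\dots$, the usual choice is

$$K(A\mid y)=\prod_l e_l(y)^{z_l}\{1-e_l(y)\}^{1-z_l},\tag{1}$$

where $e_l(y)=\mathrm{Se}_l$ if pool $l$ has an infected member and $e_l(y)=1-\mathrm{Sp}_l$ otherwise. For $q\in[0,1]^k$, put

$$F(A;q)=\log\sum_{y\in\{0,1\}^k}K(A\mid y)\prod_{i=1}^kq_i^{y_i}(1-q_i)^{1-y_i}.$$

Write $\xi=(\alpha,\beta)$, $T_i=\alpha+X_i^T\beta$, and $q_i=\eta(T_i)$, where $\eta$ is the working link. The working log-likelihood $\ell_N(\xi)$ is the sum of $F(\mathcal A;q_1,\dots,q_k)$ over the groups, and we set

$$M(\xi)=N^{-1}\mathbb E\,\ell_N(\xi).$$

All expectations refer to the true distribution. We use the following assumptions.

**(A.1)** Given $Y_1,\dots,Y_k$, the record $\mathcal A$ is independent of $X_1,\dots,X_k$.

**(A.2)** $K$ is strictly positive, and $K(A\mid\cdot)$ is nonconstant for some $A$ with $P(\mathcal A=A)>0$. The link $\eta$ is a distribution function with a positive log-concave density $\eta'$, and $\eta''$ is bounded and continuous.

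**(A.3)** $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and $P(Y=1\mid X)=\eta_0(X^T\beta_0)$. Here $\beta_0\ne0$, and $\eta_0:\mathbb R\to(0,1)$ has a bounded continuous derivative.

**(A.4)** Either (i) $\eta_0$ is strictly increasing and both $\log\eta_0$ and $\log(1-\eta_0)$ are concave, or (ii) $\eta$ is the probit link $\Phi$.

No relation is assumed between $K$ and the true law of $\mathcal A$. The true assay may suffer from dilution, correlated errors, or contamination within a group, and the protocol may be adaptive. Assumption (A.1) holds when pools are formed without regard to covariates and errors depend only on statuses.

The condition on $K$ holds for (1) when all assumed accuracies lie in $(0,1)$ and $\mathrm{Se}_l+\mathrm{Sp}_l>1$. Centering $X$ only shifts the intercept, and the true intercept is absorbed into $\eta_0$. Condition (A.4)(i) is the bi-log-concavity of Dümbgen et al. (2017). The logit, probit, and complementary log-log links may each serve as $\eta$ or $\eta_0$, in any combination.

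## 3. Penalized estimation under a misspecified assay

Let $S=\{j:\beta_{0j}\ne0\}$ be the active set, and let

$$P_\theta^\omega(\beta)=\frac{1-\theta}{2}\sum_j\beta_j^2+\theta\sum_j\omega_j|\beta_j|,$$

with the convention $\infty\cdot0=0$. As in Gregory et al. (2019), estimation has two steps.

The *initial criterion* is $-\ell_N+\lambda_1P^\omega_{\theta_1}$ with unit weights, $\theta_1\in[0,1]$, and $0\le\lambda_1=O(N^{1/2})$. This includes maximum likelihood. Given an initial fit $\tilde\xi$, the *adaptive criterion* is $-\ell_N+\lambda P_\theta^{\hat\omega}$ with $\hat\omega_j=|\tilde\beta_j|^{-\gamma}$. Here $\gamma>0$ and $\theta\in(0,1]$ are fixed, and

$$\lambda N^{-1/2}\to0,\qquad \lambda N^{(\gamma-1)/2}\to\infty .\tag{2}$$

For a smooth function $f$ and a convex penalty $P$, we call $\xi$ *stationary* for $-f+P$ if $\partial_\alpha f(\xi)=0$ and $\nabla_\beta f(\xi)\in\partial P(\beta)$. Every local minimizer is stationary. So is every fixed point of the penalized EM algorithm, because the E-step objective has the same gradient as $\ell_N$ at the current iterate.

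## 4. Technical results

We first reduce the gradient to a calculation for one individual. Let $L_i$ be the ratio of $\exp F(\mathcal A;q)$ at $q_i=1$ to its value at $q_i=0$, with the other $q_l$ held at $\eta(T_l)$. For a scalar $q\in[0,1]$, define

$$\chi(L,q)=\frac{L-1}{1+(L-1)q},\qquad \psi_y(q)=\frac1k\sum_{i=1}^k\mathbb E\{\chi(L_i,q)\mid Y_i=y\},$$

and let $s_y(t)=\psi_y\{\eta(t)\}\eta'(t)$. These functions depend on $\xi$ through the $L_i$, and primes denote derivatives with $\xi$ fixed. Write $T=\alpha+X^T\beta$ and $U=X^T\beta_0$.

**Lemma 1:** *Under (A.1)–(A.3),*

$$\partial_\alpha M=\mathbb E\,s_Y(T),\qquad \nabla_\beta M=\mathbb E\{s_Y(T)X\}=\Sigma(B\beta_0-\kappa\beta),\tag{3}$$

*where $\kappa=-\mathbb E\,s_Y'(T)$ and $B=\mathbb E[\eta_0'(U)\{s_1(T)-s_0(T)\}]$ are continuous in $\xi$. Both $\psi_0$ and $\psi_1$ are nonincreasing. If $\beta\ne0$, at least one of them has an everywhere negative derivative.*

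By (3), the gradient could vanish at a wrong direction if $\kappa=B=0$. For a strictly concave criterion the sign of $\kappa$ would be automatic. The next lemma, which is the key step, recovers that sign where it is needed.

**Lemma 2:** *Under (A.1)–(A.4), if $\beta\ne0$, $\partial_\alpha M(\xi)=0$, and $\beta^T\nabla_\beta M(\xi)\ge0$, then $\kappa(\xi)>0$.*

**Theorem 1:** *Assume (A.1)–(A.4), and let $P:\mathbb R^p\to[0,\infty]$ be convex with $P(0)=0$. For every stationary point $(\alpha,\beta)$ of $-M+P$, there are $\kappa>0$ and $c\in\mathbb R$ such that*

$$\beta=\underset{u\in\mathbb R^p}{\operatorname{argmin}}\ \Big\{\frac\kappa2(u-c\beta_0)^T\Sigma(u-c\beta_0)+P(u)\Big\}.$$

*In particular, every stationary point of $M$ has $\beta=c\beta_0$.*

**Remark 1:** The protocol, the two assay models, and the two links affect the slopes only through $\kappa$ and $c$. For the lasso penalty $\lambda\|u\|_1$ and $\beta\ne0$, the vector $\beta/c$ is the noiseless least squares lasso solution at level $\lambda/(\kappa|c|)$. Thus a nonempty set of covariates can be selected at a population stationary point only if it occurs on the ordinary lasso path determined by $(\Sigma,\beta_0)$.

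We now turn to the sample. For an estimate $\hat\beta$, let $\hat c=\beta_0^T\Sigma\hat\beta/(\beta_0^T\Sigma\beta_0)$.

**Theorem 2:** *Assume (A.1)–(A.4) and the tuning conditions of Section 3. Let $C\subset\mathbb R^{p+1}$ be compact and contain no stationary point of $M$ with $\beta=0$. With probability tending to one, for every stationary point $\tilde\xi\in C$ of the initial criterion and every stationary point $\hat\xi\in C$ of the resulting adaptive criterion,*

$$\{j:\hat\beta_j\ne0\}=S.$$

*Uniformly over these pairs, $\|\hat\beta-\hat c\beta_0\|=O_p(N^{-1/2})$, and $|\hat c|$ exceeds a positive constant with probability tending to one.*

So the EM algorithm need not find the global optimum: any fixed points in $C$ give the same, correct selection. For global minimizers, the compact set can be replaced by the condition

$$M^*:=\sup_{\xi}M(\xi)\;>\;M_0:=\sup_\alpha M(\alpha,0).\tag{4}$$

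**Theorem 3:** *Assume (A.1)–(A.4), (4), and the tuning conditions of Section 3. With probability tending to one, both criteria have global minimizers. For any choice of them, the following hold.*

*(1) $P(\{j:\hat\beta_j\ne0\}=S)\to1$ and $\|\hat\beta/\hat c-\beta_0\|=O_p(N^{-1/2})$.*

*(2) If $M$ has a unique maximizer $\xi^*$, then*

$$\sqrt N(\hat\beta_S-\hat c\beta_{0S})\to N\Big(0,\frac{\nu}{\kappa^2}\,\Omega\Big)\ \text{in distribution},\qquad \Omega=\Sigma_{SS}^{-1}-\frac{\beta_{0S}\beta_{0S}^T}{\beta_0^T\Sigma\beta_0}.$$

*Here $R_i=\chi(L_i,q_i)\eta'(T_i)$, and $\nu=k^{-1}\sum_i\mathbb ER_i^2$ and $\kappa$ are evaluated at $\xi^*$.*

**Remark 2:** Condition (4) says that the covariates improve the working fit. If it fails, intercept-only fits do as well in the population as any others. It can be examined in practice, since the gain in maximized log-likelihood per individual converges to $M^*-M_0$.

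**Remark 3:** The proof of statement (2) gives the same limit for the working maximum likelihood estimator that is told $S$. The oracle property therefore survives for the direction of $\beta_0$, and hence for ratios of coefficients. The intercept and the common scale need not be correct, so fitted risks can still be biased. For the logit link, let $\hat Y_i$ be the E-step expectation of $Y_i$. Then

$$R_i=\hat Y_i-q_i,\qquad \kappa=k^{-1}\sum_i\mathbb E\{q_i(1-q_i)-\hat Y_i(1-\hat Y_i)\},$$

so both variance constants are means of quantities that the EM algorithm already computes.

## 5. Scope of the assumptions

We first verify the conditions of Theorems 2 and 3 for standard protocols.

**Proposition 1:** *Assume (A.1)–(A.3), with $\eta_0$ strictly increasing. Let $K$ be given by (1), with $\mathrm{Se}_l+\mathrm{Sp}_l>1$ for every assay. Suppose that the true assay errors are independent given the statuses and that one of the following holds.*

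*(i) The pools are fixed in advance and may overlap. The true probability that a pool tests positive is a nondecreasing function of its number of infected members, and is larger at one than at zero.*

*(ii) Dorfman testing is used. The true assay also has the form (1), with its own sensitivities and specificities, whose sum exceeds one for every assay.*

*Then $M$ has no stationary point with $\beta=0$. Hence every compact $C$ is admissible in Theorem 2, and (4) holds whenever $M(\cdot,0)$ attains its supremum. In case (i), $B>0$ everywhere, so under (A.4) the estimated signs are also correct.*

For example, under master pool testing with a single pool size and the conditions of case (i), (4) holds as soon as the probability of a positive pool lies strictly between the assumed $1-\mathrm{Sp}$ and $\mathrm{Se}$.

The theorem of Li and Duan (1989) allows an arbitrary true link. That generality fails for the logistic group testing likelihood.

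**Proposition 2:** *Let $p=2$, $\Sigma=I$, $\beta_0=(1,0)^T$, and let $\eta$ be the logit link. In groups of three, test one individual alone and the other two as a pool. There are a smooth, nonmonotone $\eta_0$, a true assay, and a working assay (1) with $\mathrm{Se}+\mathrm{Sp}>1$ such that (A.1)–(A.3) and (4) hold, but every maximizer of $M$ has $\beta_2\ne0$. The globally minimized adaptive elastic net then selects the second covariate with probability tending to one.*

Finally, some protection remains without normality.

**Theorem 4:** *Assume (A.1), (A.2), and $P(Y=1\mid X)=\eta_0(X^T\beta_0)\in(0,1)$, with $\eta_0$ as in (A.4)(i). Let $X_S$ and $X_{S^c}$ be independent, with log-concave densities. Let $(\alpha,\beta)$ be stationary for $-M+\lambda P_\theta^\omega$, where $\lambda\ge0$. If $P(Y=1\mid X_S^T\beta_S=v)$ is monotone in $v$, then $\beta_{S^c}=0$. This monotonicity holds if $|S|=1$. It also holds if the active covariates are independent and $\beta_j\beta_{0j}\ge0$ for all $j\in S$.*

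Thus, with independent log-concave covariates, a population fit can include a false risk factor only if it also gives a true one the wrong sign.

Our results do not cover discrete covariates, pools formed using covariates, or data-driven tuning. For array testing with retests, (4) is assumed and not derived. For protocols with retesting we show that the scale factor is nonzero but do not determine its sign. We also do not know whether monotonicity of $\eta_0$ alone would suffice for those protocols.

## Appendix: Proofs

We use the following standard facts.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- If $\Psi$ is bounded and nonincreasing, $h$ is nondecreasing, and $\mathbb Eh(T)=0$, then $\mathbb E\{\Psi(T)h(T)\}\le0$. The inequality is strict if $\Psi$ is strictly decreasing and $h(T)$ is not almost surely zero (Chebyshev's association inequality).
- Under a product measure, an increasing and a decreasing function have nonpositive covariance (Harris, 1960).
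- If $V_1,\dots,V_n$ are independent with log-concave densities and $g$ is nondecreasing in each argument, then $\mathbb E\{g(V_1,\dots,V_n)\mid\sum V_i=t\}$ is nondecreasing in $t$ (Efron, 1965).

Since $K$ is positive and takes finitely many values, $F$ and its derivatives of each order are bounded on $[0,1]^k$. The $L_i$ are bounded away from zero and infinity.

### Proof of Lemma 1

The function $\exp F$ is affine in $q_i$, so $\partial F/\partial q_i=\chi(L_i,q_i)$. The ratio $L_i$ depends only on the record and the covariates of the *other* individuals. By (A.1),

$$\big(\mathcal A,(X_l)_{l\ne i}\big)\ \text{is independent of } X_i \text{ given } Y_i.\tag{5}$$

Differentiating under the expectation and conditioning on $(X_i,Y_i)$ gives the first two identities in (3).

Next apply Stein's identity $\mathbb E\{Xh(X)\}=\Sigma\,\mathbb E\nabla h(X)$ to

$$h(x)=\eta_0(x^T\beta_0)\,s_1(\alpha+x^T\beta)+\{1-\eta_0(x^T\beta_0)\}\,s_0(\alpha+x^T\beta),$$

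whose gradient is bounded. This gives the last identity. Continuity of $\kappa$ and $B$ follows by dominated convergence.

Since $\partial\chi/\partial q=-\chi^2$, each $\psi_y$ is nonincreasing. Take $A$ as in (A.2). The multilinear polynomial $\exp F(A;\cdot)$ is nonconstant, so its derivative in some $q_i$ is nonzero almost everywhere. If $\beta\ne0$, then $(q_1,\dots,q_k)$ has a density, so $L_i\ne1$ almost surely on $\{\mathcal A=A\}$. Hence $\psi_y'<0$ everywhere for at least one $y$. ∎

Normality was used here only for Stein's identity. The other conclusions hold whenever $X$ has a density and a finite mean.

### Proof of Lemma 2

The hypotheses say that $\mathbb Es_Y(T)=0$ and $\mathbb E\{(T-\alpha)s_Y(T)\}\ge0$. Therefore

$$\mathbb E\{(a+bT)s_Y(T)\}\ge0\qquad\text{for all }a\in\mathbb R,\ b\ge0.\tag{6}$$

If $\eta=\Phi$, then $\eta''(t)=-t\eta'(t)$, and so

$$-\kappa=\mathbb E[\psi_Y'\{\eta(T)\}\eta'(T)^2]-\mathbb E\{Ts_Y(T)\}<0$$

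by Lemma 1 and (6).

Now assume (A.4)(i). Write $U=\rho(T-\alpha)+\tau Z$, with $Z$ standard normal and independent of $T$, and set $v_y(t)=P(Y=y\mid T=t)$. Then

$$v_1(t)=\mathbb E\,\eta_0\{\rho(t-\alpha)+\tau Z\},\qquad v_0=1-v_1 .$$

Both functions are positive, have bounded continuous derivatives, and are log-concave by Prékopa's theorem. Moreover, $v_1$ is strictly monotone if $\rho\ne0$ and constant if $\rho=0$.

Let $f_y$ be $v_y$ times the normal density of $T$. Then $g_y=-f_y'/f_y$ is strictly increasing. Put $m_y=\int\eta'f_y$, and let $E_y$ denote expectation when $T$ has density $\eta'f_y/m_y$. Write $\Psi_y=\psi_y\circ\eta$ and $r=-\eta''/\eta'$. The function $r$ is nondecreasing because $\eta'$ is log-concave. Integration by parts gives

$$-\kappa=\sum_y\int s_y'f_y=\sum_ym_yE_y(\Psi_yg_y),\qquad E_yg_y=\frac1{m_y}\int\eta''f_y=-E_yr.\tag{7}$$

The boundary terms vanish because $s_y$ and $\eta'$ are bounded and $f_y$ tends to zero.

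We claim that there are $a\in\mathbb R$ and $b\ge0$ with

$$a+bE_yT=E_yr\qquad\text{for both }y=0,1.\tag{8}$$

If $\rho=0$, then $E_0=E_1$ and we take $b=0$. Otherwise, the density ratio of $E_1$ to $E_0$ is proportional to $v_1/(1-v_1)$, which is strictly monotone. Hence $E_1T-E_0T\ne0$, and $E_1r-E_0r$ is zero or has the same sign. Taking $b=(E_1r-E_0r)/(E_1T-E_0T)$ proves the claim.

By (7) and (8), the strictly increasing function $h_y(t)=g_y(t)+a+bt$ has $E_yh_y=0$. Chebyshev's inequality and Lemma 1 give $E_y(\Psi_yh_y)\le0$ for both $y$, strictly for at least one. Using (6), we conclude that

$$-\kappa=\sum_ym_yE_y(\Psi_yh_y)-\mathbb E\{(a+bT)s_Y(T)\}<0.\qquad∎$$

### Proof of Theorem 1

If $\beta=0$, take $c=0$ and $\kappa=1$. Otherwise let $z=\nabla_\beta M\in\partial P(\beta)$. The subgradient inequality at $0$ gives $\beta^Tz\ge P(\beta)\ge0$, so $\kappa>0$ by Lemma 2. With $c=B/\kappa$, equation (3) becomes

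$$\kappa\Sigma(c\beta_0-\beta)\in\partial P(\beta).$$

This is the optimality condition of the stated strictly convex problem. ∎

### Proof of Theorem 2

The score of one group is Lipschitz in $\xi$, with constant at most a multiple of $1+\sum_i\|X_i\|^2$. On bounded parameter sets these scores therefore form a Donsker class (van der Vaart, 1998, Example 19.7), and

$$\Delta_N:=\sup_{\xi\in C}\|N^{-1}\nabla\ell_N(\xi)-\nabla M(\xi)\|=O_p(N^{-1/2}).$$

*Step 1.* There is $\delta>0$ such that every $\xi\in C$ satisfying

$$|\partial_\alpha M|\le\delta,\qquad\|\nabla_{\beta_S}M\|\le\delta,\qquad\beta^T\nabla_\beta M\ge-\delta\tag{9}$$

has $\kappa\ge\delta$ and $|B|\ge\delta$.

Otherwise, compactness gives $\xi\in C$ that satisfies (9) with $\delta=0$ and has $\kappa\le0$ or $B=0$. If $\beta=0$, then $0=\beta_0^T\nabla_\beta M=B\beta_0^T\Sigma\beta_0$. In that case $\nabla M=0$, which is excluded in $C$. Thus $\beta\ne0$, and Lemma 2 gives $\kappa>0$. But then $B=0$ and $\beta^T\nabla_\beta M=-\kappa\beta^T\Sigma\beta<0$, a contradiction.

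*Step 2.* Let $\xi\in C$ be stationary for either criterion, and suppose that the weights on $S$ are bounded by a constant. Put $z=N^{-1}\nabla_\beta\ell_N(\xi)$. Stationarity gives $z_j\beta_j\ge0$ for every $j$, and $\|z_S\|\le\epsilon_N$ for a deterministic $\epsilon_N=O(N^{-1/2})$. Hence (9) holds once $\Delta_N+\epsilon_N$ is small enough.

Set $c=B/\kappa$ and $e=\beta-c\beta_0$. Since $\kappa$ is bounded on $C$, Step 1 bounds $|c|$ away from zero. By (3),

$$\kappa\Sigma e=\zeta-z,\qquad \zeta=N^{-1}\nabla_\beta\ell_N(\xi)-\nabla_\beta M(\xi).\tag{10}$$

For $j\notin S$ we have $e_jz_j=\beta_jz_j\ge0$. Multiplying (10) by $e^T$ therefore gives

$$\delta\,e^T\Sigma e\le(\Delta_N+\epsilon_N)\|e\|.$$

Thus $\|e\|$, and then $\|z\|$ by (10), are at most a constant times $\Delta_N+\epsilon_N$.

*Step 3.* This step follows Zou (2006). Applying Step 2 to $\tilde\xi$ shows that $\tilde\beta_{S^c}=O_p(N^{-1/2})$. It also shows that, with probability tending to one, the weights $\hat\omega_j$, $j\in S$, are bounded by a constant.

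Step 2 then applies to $\hat\xi$. It shows that the active coefficients are nonzero and that $N^{1/2}\|z\|=O_p(1)$. If $\hat\beta_j\ne0$ for some $j\notin S$, stationarity requires

$$N^{1/2}|z_j|\ge\theta\lambda N^{(\gamma-1)/2}\,|N^{1/2}\tilde\beta_j|^{-\gamma},$$

and the right side diverges in probability by (2). Hence $\hat\beta_{S^c}=0$ with probability tending to one.

Finally, $\hat\beta-\hat c\beta_0$ is a fixed linear projection of $e$, and $\hat c-c$ is a fixed linear function of $e$. All bounds depend on the data only through $\Delta_N$, which gives uniformity. ∎

### Proof of Theorem 3

We first exclude fits at infinity.

**Lemma 3:** *Under (A.1)–(A.3) and (4), the set $\{M\ge M^*-\epsilon\}$ is compact for some $\epsilon>0$.*

*Proof.* Otherwise there is a sequence with $\|\xi_n\|\to\infty$, $M(\xi_n)\to M^*$, and $\xi_n/\|\xi_n\|\to(a,u)$. If $u=0$, all the $q_i$ tend to $0$ or all tend to $1$. Then $M^*\le M_0$, contrary to (4).

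So $u\ne0$. With $Z_i=a+X_i^Tu$, dominated convergence gives

$$M^*=k^{-1}\mathbb EF(\mathcal A;1\{Z_1>0\},\dots,1\{Z_k>0\}).$$

Let $f_y$ now denote the joint density of $Z_i$ and the event $Y_i=y$. It is bounded, continuous, and positive. Let $\Gamma_{iy}(q)$ be the conditional expectation of $F$ given $Y_i=y$, when argument $i$ equals $q$ and each other argument equals $1\{Z_l>0\}$. Define

$$\Gamma=k^{-1}\sum_{i,y}f_y(0)\,\Gamma_{iy}.$$

Each $\Gamma_{iy}$ is concave, and at least one is strictly concave. Indeed, by (A.2), some $K(A\mid\cdot)$ changes with coordinate $i$ at some setting of the other coordinates. The event that $\mathcal A=A$ and that the other indicators take this setting has positive probability, by (A.1) and (A.3). Thus $\Gamma$ is strictly concave.

For any distribution function $G$ with a finite mean, we claim that, as $\epsilon\downarrow0$,

$$k^{-1}\mathbb EF\{\mathcal A;G(Z_1/\epsilon),\dots,G(Z_k/\epsilon)\}=M^*+\epsilon\int\big[\Gamma\{G(v)\}-\Gamma(1\{v>0\})\big]dv+o(\epsilon).\tag{11}$$

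To see this, replace the indicators by $G(Z_i/\epsilon)$ one at a time. By (5), the $i$th replacement changes $\mathbb EF$ by

$$\epsilon\sum_y\int f_y(\epsilon v)\big[\Gamma^\epsilon_{iy}\{G(v)\}-\Gamma^\epsilon_{iy}(1\{v>0\})\big]dv .$$

Here $\Gamma_{iy}^\epsilon$ is defined like $\Gamma_{iy}$, but with the earlier replacements made. These functions are uniformly Lipschitz and converge pointwise to $\Gamma_{iy}$. Since $|G(v)-1\{v>0\}|$ is integrable, dominated convergence proves (11).

For $G(v)=1\{v\ge\pm1\}$, the left side of (11) is a limit of values of $M$, and so is at most $M^*$. The two signs together force $\Gamma(0)=\Gamma(1)$. For $G=\eta$, strict concavity now makes the integral in (11) positive. This gives $M(a/\epsilon,u/\epsilon)>M^*$ for small $\epsilon$, a contradiction. ∎

*Statement (1).* The functions $x\mapsto\eta(\alpha+x^T\beta)$ form a bounded VC-subgraph class (van der Vaart and Wellner, 1996, Section 2.6), and $F$ is Lipschitz in $q$. Hence

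$$\sup_{\xi\in\mathbb R^{p+1}}|N^{-1}\ell_N(\xi)-M(\xi)|\to0\quad\text{in probability}.\tag{12}$$

Choose $\epsilon<M^*-M_0$ so that $C=\{M\ge M^*-\epsilon\}$ is compact. This set contains no point with $\beta=0$. It contains a maximizer $\xi^*$ of $M$, and $\beta^*=c^*\beta_0$ by Theorem 1.

The initial penalty is nonnegative and is $o(N)$ at $\xi^*$. By (12), with probability tending to one, the initial criterion is larger everywhere outside $C$ than at $\xi^*$. Being lower semicontinuous, it then has global minimizers, all of which lie in $C$.

By Step 3 above, the adaptive weights on $S$ are bounded. Since $\beta^*_{S^c}=0$, the adaptive penalty at $\xi^*$ is also $o(N)$. The same argument places its global minimizers in $C$ and gives $M(\hat\xi)\to M^*$ in probability. Theorem 2 now yields statement (1).

*Statement (2).* Uniqueness gives $\hat\xi\to\xi^*$ in probability. On the event $\hat\beta_{S^c}=0$, take the rows of (10) indexed by $S$ and multiply by $\Omega$. We have $\Omega\Sigma_{SS}\beta_{0S}=0$, and $z_S=o_p(N^{-1/2})$ by (2). Therefore

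$$\kappa(\hat\xi)(\hat\beta_S-\hat c\beta_{0S})=\Omega\zeta_S+o_p(N^{-1/2})=N^{-1}\Omega\nabla_{\beta_S}\ell_N(\xi^*)+o_p(N^{-1/2}).$$

The last step uses asymptotic equicontinuity of the Donsker class and $\nabla M(\xi^*)=0$.

One group contributes $\sum_iR_i\,\Omega X_{iS}$ to $\Omega\nabla_{\beta_S}\ell_N(\xi^*)$. At $\xi^*$, the $R_i$ depend only on the record and the indices $X_l^T\beta_0$. The vectors $\Omega X_{iS}$ are independent $N(0,\Omega)$. They are uncorrelated with those indices, and hence are independent of the indices, the statuses, and the record. The contribution thus has mean zero and covariance $k\nu\Omega$. Since $\kappa(\xi^*)>0$ by Lemma 2, the central limit theorem completes the proof. ∎

### Proof of Proposition 1

*(i)* Fix an individual $i$ belonging to some pool, and condition on the covariates and statuses of the others. Couple the results under $Y_i=0$ and $Y_i=1$ so that only pools containing $i$ can change, and only from negative to positive. A change occurs with positive probability when the others are uninfected.

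Such a change multiplies the numerator of $L_i$ by $\mathrm{Se}_l/(1-\mathrm{Se}_l)$. It multiplies each term of the denominator either by that factor or by the smaller factor $(1-\mathrm{Sp}_l)/\mathrm{Sp}_l$. The smaller factor applies to the term $y=0$, so $L_i$ strictly increases.

Since $\chi$ is strictly increasing in $L$, we get $\psi_1>\psi_0$ and $B>0$. By (3), $\nabla_\beta M(\alpha,0)\ne0$. Under (A.4), the scale $c=B/\kappa$ in Step 2 above is positive.

*(ii)* At $\beta=0$, every $q_i$ equals $q=\eta(\alpha)$. By (3), stationarity would require $\psi_0(q)=\psi_1(q)=0$. We show that this is impossible, taking the same assay for each retest, as is usual. Let $\mathrm{Se}$ and $\mathrm{Sp}$ be the assumed values for the master pool.

If the master pool is negative, then $L_i$ is a constant below one, so $\chi(L_i,q)=\chi_-<0$. If it is positive, then

$$L_i=\Lambda_i\,\mathrm{Se}\Big/\Big\{\mathrm{Se}-(\mathrm{Se}+\mathrm{Sp}-1)\prod_{l\ne i}\frac{1-q}{1-q+q\Lambda_l}\Big\},$$

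where $\Lambda_l$ is the working likelihood ratio of retest $l$. This expression increases with the individual's own retest result and decreases with each of the others.

Let $u_y$ be the conditional mean of $\chi(L_i,q)$ given a positive master pool, $Y_i=y$, and the other statuses. Then $u_y$ is nonincreasing in the other statuses, and $u_1\ge u_0$.

Given a positive master pool and $Y_i=1$, the other statuses retain their product law. Given a positive master pool and $Y_i=0$, that law is reweighted by an increasing function. Let $\bar\chi_y$ be the mean of $u_y$ under the corresponding law. Harris's inequality gives $\bar\chi_0\le\bar\chi_1$.

With $\pi_y=P(\text{master pool positive}\mid Y_i=y)$, we have $\pi_0<\pi_1$ and

$$\psi_y(q)=(1-\pi_y)\chi_-+\pi_y\bar\chi_y .$$

If $\psi_0(q)=0$, then $\bar\chi_0>0>\chi_-$, and it follows that $\psi_1(q)>\psi_0(q)=0$.

In either case, a maximizer of $M(\cdot,0)$ is not stationary for $M$, which gives (4). ∎

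### Proof of Proposition 2

Write $X=(U,W)^T$. We first construct a smooth, odd, compactly supported function $g$ such that

$$n_1:=\mathbb E\{\Phi(U)g(U)\}\;>\;n_0:=\sup_{c\in\mathbb R}\mathbb E\{\eta(cU)g(U)\}.\tag{13}$$

Consider the functional $\mathcal N(f)=f(2)-f(-2)-0.3\{f(1)-f(-1)\}$. We have $\mathcal N(\Phi)>0.749$.

For $f(u)=\eta(cu)$, the functional equals $\tanh c-0.3\tanh(c/2)$, which is nonpositive when $c\le0$. For $c>0$, put $x=1-\tanh(c/2)$. Then $1-\tanh c=x^2/\{1+(1-x)^2\}\ge x^2/2$, so

$$\mathcal N(f)\le0.7+0.3x-x^2/2\le0.745.$$

The functions $u\mapsto\eta(cu)$ are uniformly Lipschitz on $|u|\ge1/2$, because $|v|\eta'(v)$ is bounded. Replace the four point masses in $\mathcal N$ by narrow smooth bumps, arranged to form an odd function, and divide by the standard normal density. The resulting $g$ satisfies (13).

Now take $\eta_0=1/2-\epsilon g$ and an error-free true assay. Let the assumed values be $\mathrm{Se}=5/8$ and $\mathrm{Sp}=3/8+\delta$. The working probability of a negative result is $3/8+\delta Q$, where $Q$ is the product of $1-q_i$ over the pool. Apart from a term free of $\xi$, each assay contributes

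$$\tfrac{64}{15}\,\delta\,Q\,(1\{\text{negative}\}-\tfrac38)+O(\delta^2).$$

Put $m=\mathbb E\{1-\eta(T)\}$ and $n=\mathbb E[\{1-\eta(T)\}g(U)]$. Uniformly in $\xi$, we obtain $3M=\text{const}+\frac{64}{15}\delta D+O(\delta^2)$, where

$$D=\Big(\frac m8+\epsilon n\Big)+\Big\{\Big(\frac m2+\epsilon n\Big)^2-\frac{3m^2}8\Big\}=\frac{m(1-m)}8+\epsilon n(1+m)+\epsilon^2n^2 .$$

Along $\alpha=0$, $\beta=-s(1,1)^T$ with $s\to\infty$, we have $m=1/2$ and $n\to n_1$. Hence

$$\sup D\ge\tfrac1{32}+\tfrac32\epsilon n_1.$$

Now restrict to $\beta_2=0$ and let $\epsilon\to0$. Since $\xi=0$ gives $D=1/32$, near-maximizers have $m\to1/2$. Along a subsequence, $1-\eta(\alpha+\beta_1u)$ converges almost everywhere to a logistic curve, the indicator of a half-line, or a constant. A limit with mean $1/2$ must be $\eta(cu)$ for some $c\in[-\infty,\infty]$. Thus

$$\sup_{\beta_2=0}D\le\tfrac1{32}+\tfrac32\epsilon n_0+o(\epsilon).$$

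By (13), choosing $\epsilon$ small and then $\delta$ small gives $M^*>\sup_{\beta_2=0}M$. In particular, (4) holds.

By Lemma 3, the maximizers of $M$ form a nonempty compact set, on which $\beta_2\ne0$. They also have $\beta_1\ne0$. Indeed, when $\beta_1=0$ the $q_i$ are independent of each other and of the record, and Jensen's inequality in each coordinate gives $M\le M_0$.

By (12), the initial estimator approaches this compact set. Both adaptive weights are therefore bounded, and the adaptive estimator approaches the set as well. ∎

### Proof of Theorem 4

Suppose that $\beta_{S^c}\ne0$, and write $T=\alpha+V+W$ with $V=X_S^T\beta_S$ and $W=X_{S^c}^T\beta_{S^c}$. Given $Y=y$, the variables $V$ and $W$ are independent. By Prékopa's theorem they have log-concave densities, except that $V=0$ when $\beta_S=0$.

Let $E_y$ denote their conditional law reweighted by $\eta'(T)$, and put $m_y=\mathbb E[1\{Y=y\}\eta'(T)]$. The density ratio of $V$ under $E_1$ and $E_0$ is monotone by hypothesis. The function $E_y(W\mid V=v)$ does not depend on $y$, and it is nonincreasing in $v$ because $\eta'$ is log-concave. Consequently

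$$(E_1V-E_0V)(E_1W-E_0W)\le0 .$$

We can therefore choose $a\in\mathbb R$ and $b,d\ge0$, not both zero, such that $E_y(a+bV+dW)=0$ for both $y$. If $V=0$, take $d=1$.

By Efron's theorem,

$$h_y(t)=\mathbb E(a+bV+dW\mid T=t,\,Y=y)$$

is nondecreasing. It is nonconstant, since its covariance with $T$ given $Y=y$ is $b\operatorname{var}(V\mid Y=y)+d\operatorname{var}(W)>0$. Also $E_yh_y(T)=0$. The parts of Lemma 1 that do not use normality, together with Chebyshev's inequality, give

$$a\,\partial_\alpha M+b\,\beta_S^T\nabla_{\beta_S}M+d\,\beta_{S^c}^T\nabla_{\beta_{S^c}}M=\sum_ym_yE_y[\psi_y\{\eta(T)\}h_y(T)]<0 .$$

Stationarity makes the left side nonnegative, which is a contradiction.

The monotonicity hypothesis is immediate when $|S|=1$. In the other stated case, it follows by applying Efron's theorem to the nonzero summands $\beta_jX_j$, $j\in S$, after averaging over the remaining active covariates. ∎
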